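# One Bit per Process: The Space Complexity of Adaptive Recoverable Mutual Exclusion in the Cache-Coherent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhoked and Mittal built a recoverable lock for $n$ processes that incurs $O(\min\{c,\sqrt{F+1},\log n/\log\log n\})$ remote memory references (RMRs) per passage, where $c$ is the point contention and $F$ is the number of recent failures. Its main component is a weakly recoverable *filter* lock of $O(n^2)$ words, and they ask for a smaller one. We determine how small both locks can be, for deterministic algorithms in the cache-coherent model.

Every starvation-free weakly recoverable lock with bounded RMR complexity needs $n-1$ bits of persistent memory, whatever atomic instructions it uses. Without failures, $O(\log n)$ bits are enough. Conversely, for every fixed $\varepsilon>0$ and large $n$, both RMR bounds of Dhoked and Mittal can be attained in $(1+\varepsilon)n$ bits, using compare-and-swap, fetch-and-store and fetch-and-add. With $O(n)$ words, their fairness guarantee can be kept as well.

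We also prove a trade-off that holds in short executions. A strongly recoverable lock that uses $S$ bits during its first $n^2$ passages incurs $\Omega(\min\{c/s,\sqrt{F/s}\})$ RMRs in some passage, where $s=S+\log n$. Hence no such lock with $n^{o(1)}$ bits can lower the exponent $1/2$.

## 1 Introduction

A lock lets concurrent processes take turns in a critical section [9]. Classical locks can block forever if a process crashes while using them. With non-volatile memory, shared variables survive a crash although the registers of the process do not. Golab and Ramaraju [12] formulated *recoverable mutual exclusion (RME)* as the problem of building a lock in this setting.

The usual cost of a lock is the number of *remote memory references (RMRs)* in one passage. With words of $O(\log n)$ bits, the worst-case cost of RME is $\Theta(\log n/\log\log n)$ [6, 7, 14, 17]. Dhoked and Mittal [8] showed that this cost need only be paid when contention is high and many failures are recent. They stack copies of a constant-RMR filter lock, which may admit several processes for a limited time after a failure.

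Their construction takes much persistent memory. Each filter occupies $O(n^2)$ words, some of them unbounded counters, and their paper lists a more space-efficient filter as future work. To our knowledge, no space lower bound for RME went beyond those for conventional locks. With arbitrary read-modify-write instructions, those bounds are only logarithmic in bits [4].

**Table 1.** Space of recoverable locks in the cache-coherent model. Here $L=\log n/\log\log n$ and $\varepsilon>0$ is fixed.

| Lock | RMRs per passage | Space |
|---|---|---|
| Dhoked–Mittal filter [8] | $O(1)$ | $O(n^2)$ words |
| Dhoked–Mittal lock, fair [8] | $O(\min\{c,\sqrt{F+1},L\})$ | $O(n^2L)$ words |
| Katzan–Morrison lock [17] | $O(\min\{c,L\})$ | $O(nL\log n)$ words |
| Filter [this work] | $O(1)$ | $(1+\varepsilon)n$ bits |
| Lock [this work] | $O(\min\{c,\sqrt{F+1},L\})$ | $(1+\varepsilon)n$ bits |
| Lock, fair [this work] | $O(\min\{c,\sqrt{F+1},L\})$ | $O(n)$ words |
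| Any deterministic starvation-free filter or lock [this work] | bounded | at least $n-1$ bits |

### 1.1 Our Contributions

All results concern deterministic, starvation-free algorithms in the cache-coherent model. The lower bounds allow arbitrary atomic instructions.

First, a weakly recoverable lock needs $n-1$ bits if its RMR complexity in the absence of recent failures is bounded by any function of $n$ (Theorem 3.2). This separates RME exponentially from conventional mutual exclusion.

Second, we relate space to adaptivity (Theorem 4.3). The first proof waits for a memory state to recur, which may take exponentially long. The second uses at most $n^2$ passages, so it also applies to locks whose counters never wrap around in practice. For a strongly recoverable lock with $m$ words and contention $c\le n^{1-\delta}$, where $\delta>0$ is fixed, it gives $\Omega(\min\{c/m,\sqrt{F/m}\})$ RMRs. Both adaptive terms of [8] thus reappear as lower bounds for small locks. We do not claim that they are optimal when space is unrestricted.

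Third, the first bound is tight, including its leading constant (Theorem 6.5). We give a fair filter with $n+1$ bounded words that uses the same instructions as the filter of [8]. Adding fetch-and-add and giving up first-come-first-served order, we fit the filter, and the entire adaptive lock, in $(1+\varepsilon)n$ bits.

### 1.2 Organization of the Text

Section 2 gives the model. Sections 3 and 4 prove the lower bounds. Section 5 presents the filter, and Section 6 the compact locks. Section 7 discusses related work, and Section 8 lists open questions.

## 2 System Model and Problem Formulation

We use the model of [8, 12]. Logarithms are to base 2.

### 2.1 System and failure model

There are $n\ge2$ deterministic asynchronous processes $p_1,\dots,p_n$. The *memory* consists of all persistent variables, including those used by only one process. Each process also has a volatile private state of unlimited size. A step is a local step, an atomic operation on the memory, or a *failure*. A failure puts the process in a fixed restart state and leaves the memory unchanged.

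In our algorithms the restart state is the initial state. The lower bounds also hold if the two differ, so that a process knows it has failed.

### 2.2 Process execution model

A process cycles through the segments NCS (non-critical section), Enter, CS (critical section) and Exit. We regard recovery code as part of Enter. Moving between segments is a local step, and only Enter and Exit access the lock. After a failure, a process starts again from NCS.

A *passage* lasts from leaving NCS until Exit completes or the process fails. A *super-passage* is a maximal sequence of consecutive passages of a process in which all but the last end in a failure. It completes when Exit completes. A process with no super-passage in progress is *idle*. A configuration is *quiescent* if all processes are idle.

The *consequence interval* of a failure lasts from the failure until all super-passages begun before it have completed.

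### 2.3 Problem definition

A history is *fair* if no process stops taking steps while it is not idle. Critical sections are finite. All locks in this paper must satisfy the following property, which includes termination of Exit.

**Starvation freedom (SF).** In a fair history with finitely many failures in each super-passage, every super-passage completes.

A lock is *strongly recoverable* if two processes are never in CS together. It is *weakly recoverable* if this happens only inside the consequence interval of a failure. A weakly recoverable lock is *responsive* if any time at which $k+1$ processes are in CS lies in the consequence intervals of $\Omega(k)$ failures.

Our algorithms have two further properties, which the lower bounds do not assume.

- **Bounded exit (BE).** Exit takes a bounded number of steps.
- **Bounded critical section reentry (BCSR).** A process that fails in CS gets back to CS in a bounded number of its own steps, unless it fails again.

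The fairness notion of [8] refers to a *doorway*, a bounded prefix of Enter.

**CI-FCFS.** Let $P$ and $Q$ be failure-free super-passages such that $P$ overlaps no consequence interval and finishes its doorway before $Q$ starts its own. Then $Q$ does not enter CS before $P$ starts Exit.

### 2.4 Performance measures

In the cache-coherent (CC) model, each variable is cached separately, whatever its width. Every non-read operation is an RMR and invalidates all cached copies of the variables it accesses. A read is an RMR unless the reader has a valid copy.

The *point contention* $c$ of a super-passage is the largest number of processes that are simultaneously non-idle during it. Its *failure density* $F$ is the number of failures whose consequence intervals overlap it. A passage inherits both values from its super-passage.

For lower bounds, the *space* of a lock is the logarithm of the number of reachable memory states. Its *short-run space* counts only states reachable in histories with at most $n^2$ passages, and is rounded up to an integer. For algorithms, we report the sum of the widths of all variables, which is at least as large as either measure. A *word* is a variable of $O(\log n)$ bits.

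### 2.5 Synchronization primitives

The lower bounds permit any deterministic atomic operation, even on the whole memory. Our algorithms use reads, writes, compare-and-swap (CAS), fetch-and-store (FAS) and, in Section 6, fetch-and-add (FAA), each on a single word.

## 3 A Space Lower Bound for Weakly Recoverable Locks

### 3.1 The main idea

To *reset* a process, we let it leave NCS if it is idle, and then make it fail. This leaves the memory unchanged. The process is now in its restart state with a super-passage in progress, regardless of its past. Determinism gives the following.

**Proposition 3.1 (replay).** *Let $\sigma$ be a sequence of steps from a configuration $C$ in which each participant is reset before it does anything else. Then $\sigma$ can be replayed from any configuration with the same memory state as $C$. The replay ends in the same memory state, leaves the same participants idle, and does not affect the private states of other processes.*

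Suppose that two different sets of waiting processes produce the same memory state. We can then run one set in place of the other, and the processes left out are never served.

### 3.2 The lower bound

**Theorem 3.2.** *Suppose that a weakly recoverable lock has some finite bound, depending arbitrarily on $n$, on the RMRs of a passage with failure density zero. Then its memory has at least $2^{n-1}$ reachable states.*

*Proof.* We may assume that the number of states is finite. For each set $T$ of processes containing $p_1$, we build an infinite history in which only members of $T$ take steps. It consists of phases, each starting in a quiescent configuration.

1. Run $p_1$ alone until it is in CS.
2. Let the other members of $T$ leave NCS, and run them in round-robin order. No consequence interval is in progress, so none enters CS, and each performs boundedly many non-read steps. Stop after the last such step, and call this configuration *stable*.
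3. Reset all members of $T$. Run them in round-robin order, stopping each when it becomes idle.

Parts 1 and 3 terminate by SF. From a stable configuration, a member of $T\setminus\{p_1\}$ performs only reads and local steps, and stays out of CS, as long as it finds the same memory state at each of its steps.

Some two phases have the same memory state $M_T$ in their stable configurations. Let $C_T$ be the earlier of these configurations, and let $\sigma_T$ be the steps from it to the later one. The sequence $\sigma_T$ begins by resetting all of $T$, and it leads from $M_T$ back to $M_T$. Every member of $T$ completes a super-passage during it.

Suppose that $M_T=M_{T'}$ for $T\ne T'$, and name the sets so that $T\setminus T'$ is nonempty. Starting from $C_T$, repeat the following forever: replay $\sigma_{T'}$, then give one step to each process in $T\setminus T'$.

The latter processes do not include $p_1$, and they find the memory in state $M_T$ at every step. So they never change it and never enter CS. The history is fair, and each super-passage has finitely many failures. This contradicts SF. Hence the $2^{n-1}$ states $M_T$ are distinct. ∎

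**Remark 3.3.** Without failures, $O(\log n)$ bits suffice for $O(\log n)$ RMRs. Take a ticket lock modulo $2^\ell$, where $\ell=\lceil\log n\rceil+1$, and store each bit of the number being served in its own variable. The holder increments this number by rewriting the bits that change, lowest first. A waiter awaits the bits of its ticket one at a time, highest first.

Fewer than $2^{\ell-1}$ tickets are ahead of the waiter, so the top bit changes at most once before its turn. Once the bits above position $j$ match, no carry passes position $j$ before its turn. So bit $j$ also changes at most once, as the last write of an increment. The waiter therefore enters exactly in its turn, after $O(\ell)$ RMRs.

## 4 A Trade-off between Space and Adaptivity

### 4.1 The main idea

We maintain one history for almost every choice of $k$ competing processes. In each round, the competitors perform one non-read step each. Because the memory is small, some almost disjoint choice of competitors produces the same memory state in its own history. We replay the recovery of those other processes, after which the lock looks unused. Most of the real competitors must then write again.

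If a round loses $O(t)$ competitors, then $r$ rounds need $k=O(tr)$ of them. Each round costs $O(k)$ failures, for a total of $O(tr^2)$. This is the source of the square root.

One difficulty is that a competitor may have learned of others and be waiting for them. For each remaining competitor, we therefore exhibit a history that it cannot distinguish from the real one and in which all the others have finished.

### 4.2 A combinatorial lemma

Consider strings in $[q]^k$, where $q\ge3$. The *density* of a set of strings is its size divided by $q^k$. Suppose that some of the strings are colored. Position $i$ of a colored string $x$ is *left-free* if some string of the same color agrees with $x$ at all positions before $i$ and differs from it at $i$. It is *right-free* if the same holds for the positions after $i$.

Given an integer $t\ge1$, call $x$ *typical* if

- (a) some string of the same color agrees with $x$ in fewer than $t$ positions;
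- (b) fewer than $t$ positions of $x$ fail to be left-free; and
- (c) fewer than $t$ positions of $x$ fail to be right-free.

**Lemma 4.1.** *With at most $K$ colors, the colored strings that are not typical have density at most $3K(q-1)^{-t}$.*

*Proof.* Fix a color. We show that each condition fails on a set of density at most $(q-1)^{-t}$.

For (b), generate a string of this color from left to right, choosing uniformly among the letters that can still be completed to such a string. At a position that is not left-free there is only one choice. A string violating (b) is therefore generated with probability at least $q^{-(k-t)}$, so there are at most $q^{k-t}$ of them. Condition (c) is symmetric.

For (a), let $A$ be the set of violators, and suppose that it has density $\alpha>0$. We build $x,y\in A$ position by position. We track the product of two relative densities of $A$: among the extensions of the current prefix of $x$, and among those of the current prefix of $y$. The product is initially $\alpha^2$.

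Appending the letter $i$ to $x$ multiplies the first density by some $u_i\ge0$. Appending $j$ to $y$ multiplies the second by some $v_j\ge0$. Both families of multipliers have average 1. If $u_iv_j\ge1$ for some $i\ne j$, append these letters.

Otherwise, the maxima $u\ge1$ and $v\ge1$ of the two families occur at the same letter. Assume by symmetry that $u\ge v$. Some other letter $j$ has $v_j\ge(q-v)/(q-1)$, and $uv_j<1$. Hence
$$v(q-v)\le u(q-v)<q-1 .$$
This says that $(v-1)(v-q+1)>0$, so $u\ge v>q-1$. Append the common letter to both strings.

The product never decreases, and it grows by a factor of at least $(q-1)^2$ at each agreement. At the end it is positive, so $x,y\in A$ and the product is 1. Since $x$ violates (a), there are at least $t$ agreements. Thus $\alpha^2(q-1)^{2t}\le1$. ∎

### 4.3 The adversary

**Lemma 4.2.** *Consider a reachable configuration of a strongly recoverable lock in which $p$ is in Enter and all other processes are idle. Suppose that its memory state also occurs in a reachable quiescent configuration. Then $p$, running alone, performs a non-read step before it enters CS.*

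*Proof.* By SF, $p$ enters CS. Suppose that it does so without changing the memory. From the quiescent configuration, another process that is reset and run alone enters CS. Replaying those steps while $p$ is in CS violates mutual exclusion. ∎

**Theorem 4.3.** *Consider a strongly recoverable lock with short-run space $S$. Let $r,t\ge1$ and $q\ge3$ be integers such that*
$$3qtr\le n\qquad\text{and}\qquad(q-1)^t>3r\cdot16^S .$$
*Then there is a history with at most $9tr^2$ failures and point contention at most $6tr$ in which some process performs $r$ non-read steps in its first passage.*

*Proof.* Put $k=3tr$, and arrange $qk$ processes in $k$ columns of $q$. A string $x\in[q]^k$ selects one process $x_i$ from each column $i$. We call these processes the *members* of $x$.

For $j=0,\dots,r$ we construct a set $W_j$ of strings. For each $x\in W_j$ we construct a history $H_j(x)$ and designate some members of $x$ as *survivors*, so that the following hold.

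- **(I1)** At the end of $H_j(x)$, all non-idle processes are members of $x$. At most $2k$ processes are non-idle at any time.
- **(I2)** There are at least $k-3(t-1)j$ survivors. Each is in Enter in its first passage, has performed $j$ non-read steps, and is about to perform another.
- **(I3)** $H_j(x)$ has at most $3kj$ failures and at most $k+6kj$ passages.

Let $W_0=[q]^k$. In $H_0(x)$, each member of $x$ leaves NCS and runs until it is about to perform a non-read step. The memory does not change, so Lemma 4.2 applies to each member separately. All members are survivors.

*Coloring.* Let $j<r$. For each $x\in W_j$, consider the extension of $H_j(x)$ by four stages.

- $A_0(x)$: every survivor performs its pending non-read step.
- $A_1(x)$: reset all members of $x$, and run them in round-robin order, stopping each when it becomes idle.
- $A_2(x)$: for $i=1,\dots,k$, reset $x_i$ and run it alone until it is idle.
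- $A_3(x)$: follow the rule for $A_2(x)$ once more.

By (I1) and SF, each of the last three stages terminates in a quiescent configuration. Each can be replayed by Proposition 3.1.

Color $x$ by the memory states $(M_0,M_1,M_2,M_3)$ at the ends of the four stages. Each reset adds at most two passages, so the extended history has at most $7kr\le n^2$ passages. There are thus at most $16^S$ colors. Let $W_{j+1}$ be the set of typical strings. By Lemma 4.1, the discarded strings have density less than $1/r$.

*The real history.* Fix $x\in W_{j+1}$. Choose a string $y$ of the same color that agrees with $x$ in fewer than $t$ positions. Extend $H_j(x)$ by
$$A_0(x),\ A_1(y),\ A_2(y),\ A_3(y). \tag{1}$$
The replays are valid because the colors agree, and the final memory state is $M_3$. A survivor $x_i$ remains a survivor if $x_i\ne y_i$ and position $i$ is both left-free and right-free. At most $3(t-1)$ survivors are lost.

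*Each survivor must write again.* Let $x_i$ be a remaining survivor. Let $z$ and $z'$ be strings witnessing that position $i$ is left-free and right-free, respectively. Consider the alternative extension of $H_j(x)$ by
$$A_0(x),\ A_1(y),\ A_2(z),\ A_3(z'). \tag{2}$$
It is also valid and ends in memory state $M_3$. The process $x_i$ is not a member of $y$, $z$ or $z'$, so it has the same private state after (1) and after (2).

After (2), all members of $y$, $z$ and $z'$ are idle. The string $z$ contains $x_1,\dots,x_{i-1}$, and $z'$ contains $x_{i+1},\dots,x_k$. So $x_i$ is the only non-idle process. The state $M_3$ also occurs in a quiescent configuration. By Lemma 4.2, $x_i$ running alone reaches a non-read step before CS. The same is then true after (1).

After (1), run the remaining survivors one at a time until each is about to perform that step. This does not change the memory. The resulting history $H_{j+1}(x)$ satisfies (I2). It satisfies (I1) and (I3) because the round involves only members of $x$ and $y$, leaves those of $y$ idle, and contains $3k$ resets.

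After $r$ rounds, $W_r$ is nonempty, and each $H_r(x)$ has at least $3r$ survivors. Any such history has the required properties. ∎

### 4.4 Consequences

**Corollary 4.4.** *Consider a strongly recoverable lock with short-run space $S$, and let $s=S+\log n$.*

1. *For all $1\le c\le n$ and $F\ge0$, some passage with point contention at most $c$ and failure density at most $F$ incurs $\Omega(\min\{c/s,\sqrt{F/s}\})$ RMRs.*
2. *If every passage incurs at most $R$ RMRs, then $s=\Omega(n/R)$.*
3. *If the RMR complexity is $O((F+1)^\gamma)$ for a constant $0\le\gamma<1/2$, then $S=\Omega(n^{(1-2\gamma)/(1-\gamma)})$.*
4. *If the lock has $m$ words, and $c\le n^{1-\delta}$ for a constant $\delta>0$, then part 1 holds with $m$ in place of $s$.*

*Proof.* For parts 1–3, take $q=3$ and $t=4S+\lceil\log n\rceil$. Theorem 4.3 then applies to every positive integer $r\le n/(9t)$.

For part 1, take $r=\lfloor\min\{c/(9t),\sqrt{F/(9t)}\}\rfloor$. If this is zero, the one RMR given by Lemma 4.2 suffices. For part 2, take $r=\lfloor n/(9t)\rfloor$.

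In part 3 we may assume that $t\le n/18$. The value of $r$ from part 2 is then $\Theta(n/t)$, and it satisfies $r=O((tr^2)^\gamma)$. This gives $n^{1-2\gamma}=O(t^{1-\gamma})$.

For part 4, take $q=\lfloor n/c\rfloor$. For large $n$ we have $q-1\ge n^{\delta/2}$, so some $t=O(m)$ satisfies $(q-1)^t>3n\cdot16^S$. Choose $r$ as in part 1. Then $3qtr\le qc\le n$. ∎

## 5 A Weakly Recoverable Lock with Linear Space

### 5.1 The main idea

We describe locks in terms of *ports* $0,\dots,N-1$, each of which behaves as one process. Our filter, Tag-Lock, is a queue lock without queue nodes. A port enqueues a *ticket* consisting of its number and its current *tag*, and waits for the tag of its predecessor to change. A port that may have lost the result of its FAS skips this wait.

Tags are taken modulo $2N$, so a tag must not come around again while a slow port holds the old ticket. Each port therefore publishes the ticket on which it waits. Before entering CS, it also visits one port, in rotation, and waits if that port may hold one of its old tickets.

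Each port $i$ has a one-word record $rec[i]=(tag,phase,wait)$, which only it writes. A record *blocks* the ticket $(i,a)$ if its phase is DOOR, or if its wait field is $(i,a')$ for some $a'\ne a$.

```
Algorithm 1: Tag-Lock, port i. Here a is the current rec[i].tag.
Initially tail = ⊥ and every rec[j] = (0, IDLE, ⊥).

Enter
T1  if rec[i].phase = EXIT: Release
T2  if rec[i].phase = DOOR: rec[i] ← (a, QUEUE, ⊥)
T3  if rec[i].phase = IDLE:
        rec[i] ← (a, DOOR, ⊥)
        u ← FAS(tail, (i,a))
        rec[i] ← (a, QUEUE, u)
T4  if rec[i].phase = QUEUE:
        if rec[i].wait is a ticket (j,b): await rec[j].tag ≠ b
        j ← a mod N;  b ← rec[j].tag
        rec[i] ← (a, VISIT, (j,b))
T5  if rec[i].phase = VISIT:
        (j,b) ← rec[i].wait
        await rec[j].tag ≠ b or rec[j] does not block (i,a)
        rec[i] ← (a, HOLD, ⊥)
Exit
T6  rec[i] ← (a, EXIT, ⊥);  Release
Release
T7  CAS(tail, (i,a), ⊥);  rec[i] ← ((a+1) mod 2N, IDLE, ⊥)
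```

Each test of an await reads the record once. The doorway is T1–T3.

An *attempt* lasts from the write of DOOR to the next write of IDLE. It lies within one super-passage and goes through every phase once, in order. It performs at most one FAS, and does so before any of its failures.

An attempt becomes *broken* when it performs the write in T2. The first failure of a broken attempt is called *unsafe*; it occurs inside T3. A port *holds* the lock while its phase is HOLD.

### 5.2 Correctness proof and complexity analysis

Release removes a ticket from $tail$ before advancing the tag. So a ticket returned by FAS belongs to an attempt that is in progress at that moment.

**Lemma 5.1.** *Let $i\ne j$. Suppose that at time $\tau$ port $j$ has tag $b$, and that either the FAS of port $i$ returns $(j,b)$ at $\tau$ or $rec[i].wait=(j,b)$ at $\tau$. Until $i$ next writes a wait field other than $(j,b)$, the tag of $j$ cannot leave $b$ and return to it.*

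*Proof.* During this period, $rec[i]$ keeps its tag and blocks $(j,b')$ for every $b'\ne b$. One of the tags $b+1,\dots,b+N$ is congruent to $i$ modulo $N$, and it differs from $b$ modulo $2N$. An attempt of $j$ with that tag starts after $\tau$, records the tag of $i$ in T4, and cannot pass T5 during the period. ∎

In particular, the condition awaited in T4 becomes true when the predecessor's attempt ends, and remains true until the waiter moves on.

**Lemma 5.2.** *Suppose that attempt $\alpha$ performs its FAS before attempt $\beta$. If by time $\tau$ attempt $\beta$ has reached HOLD and $\alpha$ has not reached EXIT, then some attempt after $\alpha$ and no later than $\beta$ in FAS order is broken by time $\tau$.*

*Proof.* Let $\alpha=\gamma_0,\gamma_1,\dots,\gamma_d=\beta$ be consecutive in FAS order, and suppose that none of $\gamma_1,\dots,\gamma_d$ is broken. If $\gamma_h$ has not reached EXIT by $\tau$, then it has not removed its ticket, so the FAS of $\gamma_{h+1}$ returns that ticket. Hence $\gamma_{h+1}$ has not passed the wait in T4 by $\tau$. By induction, $\beta$ has not passed it either, a contradiction. ∎

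**Lemma 5.3.** *If $k+1$ ports hold the lock at time $\tau$, then $\tau$ lies in the consequence intervals of at least $k$ unsafe failures.*

*Proof.* A holding attempt that performed no FAS is broken. Its own super-passage keeps the consequence interval of its unsafe failure open at $\tau$.

Order the other holding attempts by their FAS steps. For each consecutive pair $\alpha,\beta$, Lemma 5.2 gives a broken attempt. Its unsafe failure follows its FAS, and hence follows the FAS of $\alpha$. The super-passage of $\alpha$ keeps that consequence interval open at $\tau$.

The broken attempts found in these two ways are all distinct, and there are at least $k$ of them. ∎

**Theorem 5.4.** *Tag-Lock is a responsive weakly recoverable lock that satisfies BE, BCSR and CI-FCFS. It uses $N+1$ variables of $O(\log N)$ bits and incurs $O(1)$ RMRs per passage.*

*Proof.* The space bound, BE and BCSR are immediate from the code. Lemma 5.3 gives weak mutual exclusion and responsiveness. By Lemma 5.2, a violation of CI-FCFS would place a failure inside the earlier super-passage, which the definition excludes.

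*RMRs.* A record is written at most six times per tag. By Lemma 5.1, all unsuccessful tests in one await occur during a single period in which the watched tag equals $b$. For T5, apply the lemma at the first unsuccessful test. So each await costs $O(1)$ RMRs, and the remaining code has constant length.

*SF.* Suppose that port $i$, with tag $a$, waits forever in T5 on $(j,b)$. Then $j\ne i$, since a visit to oneself passes at once. By Lemma 5.1, the tag of $j$ stays $b$. So $rec[j]$ is eventually constant and blocks $(i,a)$. The super-passage of $j$ never completes, and therefore $j$ eventually stops failing.

If the phase of $j$ is DOOR, then $j$ rewrites its record in T2 or T3. Otherwise $j$ waits on a ticket $(i,a')$ with $a'\ne a$. That wait succeeds, and again $j$ rewrites its record. Both cases are contradictions, so no wait in T5 is infinite.

A wait in T4 depends only on an attempt that is earlier in FAS order. By induction on this order, every attempt ends. Thus no passage waits forever, and a super-passage with finitely many failures completes. ∎

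## 6 An Adaptive Lock with One Bit per Process

To save more space, we let groups of processes share a port. A small strongly recoverable lock decides which member of a group may use it.

### 6.1 Building blocks

Mask-Lock has $g=O(\log n)$ ports. As in [17], a bit mask $X$ records the waiting ports, and the lock is handed over in cyclic order. We write $next(i,x)$ for the first port after $i$, cyclically, whose bit is set in $x$.

The variable $Y$ holds a pair: the *owner*, or $\bot$, and the port that stored the pair. The second field lets a recovering port discover that it still owes a signal. No memory has to be allocated or reclaimed.

```
Algorithm 2: Mask-Lock, port i.
Initially X = 0, Y = (⊥,0) and every bit go[j] = 0.

Enter
M1   Notify
M2   if bit i of X is 0: FAA(X, 2^i)
M3   y ← Y;  if y has owner ⊥: CAS(Y, y, (i,i))
M4   if Y ≠ (i,i): { await go[i] = 1;  Y ← (i,i) }
M5   go[i] ← 0
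Exit
M6   FAA(X, −2^i);  x ← X
M7   if x ≠ 0: Y ← (next(i,x), i)
M8   else: Y ← (⊥,i);  x ← X
           if x ≠ 0: CAS(Y, (⊥,i), (next(i,x), i))
M9   Notify
Notify   (the three tests are made from left to right)
M10  y ← Y
M11  if y = (j,i) with j ∉ {⊥,i}, and go[j] = 0, and Y = y:
         go[j] ← 1
```

The *lean* version omits $go$, Notify and M5. In M4 it instead waits until the owner field of $Y$ equals $i$.

### 6.2 Correctness proof and complexity analysis

**Lemma 6.1.** *Mask-Lock maintains the following invariants. The lean version maintains (a) and (d).*

- *(a) A port that has passed its await and is about to write $Y$ in M4 is the owner. Once port $i$ completes M4, $Y$ remains $(i,i)$ until $i$ writes it in M7 or M8, even if $i$ fails.*
- *(b) If $go[j]=1$, then $j$ is the owner.*
- *(c) If $i$ is about to write $go[j]$ in M11, then $Y=(j,i)$ and $go[j]=0$.*
- *(d) The owner has a super-passage in progress.*

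*Proof.* We use simultaneous induction on the history. Every CAS expects an ownerless value, and by (a) every plain write to $Y$ is made by the owner. So while there is an owner, only the owner changes $Y$. Together with (b), or with the awaited condition in the lean version, this preserves (a).

By (c), $go[j]$ is set only while $j$ is the owner, and never while $Y=(j,j)$. Port $j$ clears it in M5 before giving up ownership. This preserves (b).

For (c), only $i$ stores the pair $(j,i)$, so $Y$ has this value throughout the interval between the two reads in Notify. While $Y=(j,i)$, port $j$ does not execute M5, and no port other than $i$ sets $go[j]$. Since $i$ read $go[j]=0$, that bit has been zero ever since $Y$ became $(j,i)$. So $j$ has not passed its await, and neither variable changes before $i$ writes.

For (d), a port becomes the owner either by its own CAS or by being chosen from a mask that contains its bit. Only the owner clears a bit. In M7, the chooser is the owner from its read of $X$ until its write. In M8, a successful CAS shows that there has been no owner since $i$ stored $(\bot,i)$, because no other port stores that pair. In both cases the chosen bit is still set, so its port has a super-passage in progress. That port cannot finish Exit without giving up ownership. ∎

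**Lemma 6.2.** *Both versions are strongly recoverable and satisfy BE and BCSR. Mask-Lock uses $2g+O(\log g)$ bits and $O(1)$ RMRs per passage. The lean version uses $g+O(\log g)$ bits and $O(g)$ RMRs per passage.*

*Proof.* Mutual exclusion and BCSR follow from (a). BE and the space bounds are immediate. In Mask-Lock, (c) shows that $go[i]$ is written at most once while $i$ waits, which gives the RMR bound.

*SF.* We first show that every owner eventually gives up ownership. If $i$ hands the lock to $j$, then $i$ eventually runs Notify to completion, in M9 or, after a failure, in M1. So $j$ is signaled. By (d), $j$ keeps taking steps, and it eventually writes $Y$ in M7 or M8.

Suppose now that $i$ waits forever in M4, so that its bit stays set. Its execution of M3 shows that there was an owner at some time after the bit was set. Whenever an owner $h$ later stores $(\bot,h)$, it either reaches the CAS in M8 or fails and later executes M3. In both cases some port becomes the owner.

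There are thus infinitely many periods of ownership. Eventually every execution of M6 sees the bit of $i$, and each handover moves strictly closer to $i$ in cyclic order. So $i$ becomes the owner, a contradiction.

*RMRs in the lean version.* We count the non-read steps on $Y$ from the start of a wait by $i$ until $i$ is the owner. At most one ownerless value is written in this period, because its writer must have read $X=0$, as the owner, before the period began. After $O(1)$ changes of ownership, every handover moves closer to $i$. So there are $O(g)$ periods of ownership, each with at most two plain writes.

Each CAS is based on an ownerless period that its caller has observed or created, and that period is over once the CAS is done. At most two such periods meet the wait. Allowing one more CAS based on an earlier observation, each port performs $O(1)$ CAS steps. The total is $O(g)$. ∎

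### 6.3 Assembling the lock

To *guard* an $N$-port lock $\mathcal L$, give each of its ports a $g$-port Mask-Lock of either version. A process acquires its guard and then $\mathcal L$, and releases them in reverse order. The result has $gN$ ports.

**Lemma 6.3.** *Suppose that $\mathcal L$ keeps no private state between passages and that its RMR bound holds from an empty cache. Guarding preserves SF, BE, BCSR, strong or weak recoverability, and responsiveness. An RMR bound that is nondecreasing in $c$ and $F$ increases only by the cost of the guard.*

*Proof.* By Lemma 6.1(a), a process owns its guard throughout its super-passage in $\mathcal L$, and after a failure it returns to $\mathcal L$ without waiting. Each port of $\mathcal L$ therefore behaves as a single process. SF of $\mathcal L$ makes the critical sections of the guards finite, so SF of the guards applies. BE and BCSR compose directly.

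Every super-passage in $\mathcal L$ lies inside a super-passage of the guarded lock. So consequence intervals, point contention and failure density with respect to $\mathcal L$ are no larger than with respect to the guarded lock. The remaining claims follow. ∎

All our locks meet the assumptions of this lemma.

We also use the recursive framework of Dhoked and Mittal. It has $R$ levels, followed by a base lock that serves as level $R+1$. Each level has a filter, a variable $own$, one bit $slow[i]$ per port, and a two-port arbitrator lock. Port $i$ acquires a level as follows.

1. Acquire the filter.
2. Unless $slow[i]$ is set, perform CAS$(own,\bot,i)$.
3. If $own\ne i$, set $slow[i]$ and acquire the next level.
4. Acquire the arbitrator on side $slow[i]$.

To leave, the port releases the arbitrator, releases either the next level or $own$, clears $slow[i]$, and releases the filter.

**Theorem 6.4 (Dhoked and Mittal [8, Section 5]).** *Suppose that all components satisfy SF, BE and BCSR, and that the arbitrators and the base lock are strongly recoverable. Suppose that the base lock costs $O(R)$ RMRs and every other component costs $O(1)$. Suppose also that each filter satisfies the statement of Lemma 5.3, and that no failure is unsafe for two filters. Then the framework is a strongly recoverable lock with BE, BCSR and RMR complexity $O(\min\{c,\sqrt{F+1},R\})$.*

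Their proof is written for their own filter but uses only these properties. We recall the counting step, which is where the filter matters. Suppose that $k$ ports have their slow bits set at some level. At the last of the failed CAS steps that led them to set these bits, all $k$ held the filter, and so did a further port named in $own$. This accounts for $k$ unsafe failures at that level, and for $k+1$ slow ports at the preceding level. Reaching level $d+1$ therefore requires $c\ge d+1$ and $F\ge d(d+1)/2$.

Copies of Tag-Lock qualify as filters, since an unsafe failure occurs inside T3 of one particular copy.

**Theorem 6.5.** *For every integer $g$ with $2\le g\le\log n$, the following locks exist in the CC model. They use CAS, FAS and FAA on words, and they satisfy BE and BCSR.*

1. *A responsive weakly recoverable lock with $O(g)$ RMRs per passage and $n+O(n\log g/g)$ bits.*
2. *A strongly recoverable lock with $O(g+\min\{c,\sqrt{F+1},\log n/\log\log n\})$ RMRs per passage and $n+O(n\log g/g)$ bits.*
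3. *A strongly recoverable CI-FCFS lock with $O(\min\{c,\sqrt{F+1},\log n/\log\log n\})$ RMRs per passage and $O(n)$ words.*

*Proof.* Let $w=\lceil\log n\rceil$. A process first passes a lean $g$-port guard, and then three layers of $w$-port Mask-Lock guards. The lean layer takes $n+O(n\log g/g)$ bits and $O(g)$ RMRs. The other layers take $O(n/g)$ bits and $O(1)$ RMRs. They leave $N=\lceil n/(gw^3)\rceil$ ports for an innermost lock.

For part 1, the innermost lock is Tag-Lock. It takes $O(N\log n)=O(n/g)$ bits.

For part 2, it is the framework of Theorem 6.4, with Tag-Locks as filters and two-port Mask-Locks as arbitrators. The base lock is a tree of $w$-port Mask-Locks of height $R=O(\log n/\log\log n)$, obtained by repeated guarding. The framework takes $O(RN\log n)=O(n/g)$ bits. In both parts, Lemma 6.3 completes the proof.

For part 3, take the lock of part 2 with $g=2$, and place an $n$-port Tag-Lock in front of it, acquired first and released last. The inner lock supplies mutual exclusion, and Tag-Lock supplies the doorway and CI-FCFS. Every process has its own port in the inner lock, and the other properties compose as in Lemma 6.3. ∎

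**Corollary 6.6.** *For every fixed $\varepsilon>0$ and all large $n$, $(1+\varepsilon)n$ bits suffice for a responsive filter with $O(1)$ RMRs, and for a strongly recoverable lock with $O(\min\{c,\sqrt{F+1},\log n/\log\log n\})$ RMRs. Moreover, $n+o(n)$ bits suffice for a strongly recoverable lock with $O(\log n/\log\log n)$ RMRs. In each case $n-1$ bits are necessary.*

*Proof.* In Theorem 6.5, take $g$ to be a large constant or $\lceil\log n/\log\log n\rceil$, respectively. The lower bound is Theorem 3.2. ∎

## 7 Related Work

Burns, Jackson, Lynch, Fischer and Peterson [4] studied conventional locks on a single read-modify-write variable and showed that $O(n)$ values suffice for starvation freedom. Their lower bounds hide processes behind a repeated value. Theorem 3.2 builds on this idea. Failures allow us to compare arbitrary sets of processes, which gives exponentially many values.

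A linear number of variables is needed for conventional locks built from reads and writes [5], and for starvation-free locks that also use conditional instructions such as CAS [10]. Neither result covers FAS or FAA.

The closest bound for recoverable objects is due to Ben-Baruch, Hendler and Rusanovsky [3]. They show that an obstruction-free detectable CAS object over at least $n$ values needs $2^{n-1}$ memory states. Their argument rests on the duty to report the outcome of an interrupted operation. A lock has no such duty: one CAS variable holding the owner's name already gives a deadlock-free recoverable lock. Aghazadeh and Woelfel [1] prove related time–space trade-offs for detecting that a variable has returned to an old value.

Chan and Woelfel [7], and Chan, Giakkoupis and Woelfel [6], prove RMR lower bounds for RME with unlimited space. Theorem 4.3 shares with them the use of rounds and of failures to hide processes. With [6] it also shares the observation that different sets of processes can have the same effect on a bounded variable. We apply this to the whole memory and substitute entire recoveries. The bound for condition (a) of Lemma 4.1 is a weak form of known results on intersecting families of strings [2], proved here by a density argument in the style of Frankl and Rödl [11].

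Linear space in words was known in other settings. The lock of Jayanti and Joshi [16] uses unbounded counters and incurs $O(\min\{c,\log n\})$ RMRs in the distributed shared memory (DSM) model and in a relaxed CC model. The constant-RMR lock of Jayanti, Jayanti and Joshi [15] assumes that all processes fail together.

Tag-Lock combines the queue of Graunke and Thakkar [13], announcements in the style of hazard pointers [18], and the incremental blocking reclamation of [8]. Mask-Lock takes its mask and cyclic handover from Katzan and Morrison [17], and its CAS-based promotion from [16, 17]. It replaces their pools of spin variables by one bit per port. The recursive framework and its analysis are due to Dhoked and Mittal [8].

## 8 Conclusions and Future Work

In the CC model, a deterministic starvation-free recoverable lock with bounded RMR complexity needs essentially one persistent bit per process, even if mutual exclusion may lapse after a failure. Slightly more than one bit per process supports the full adaptivity of the Dhoked–Mittal lock. Strongly recoverable locks with far less memory face a square-root lower bound in the number of failures, even in short executions.

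Several questions remain open. Unlike those of [8], our algorithms do not cover the DSM model. We do not know whether $O(n)$ bits suffice for the adaptive bound together with CI-FCFS, or without FAA. We also do not know whether the bound $\sqrt{F/s}$ can be attained when $s$ is small, or whether randomization avoids either lower bound.
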